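# The Complexity of Tight Robustness Certificates for Composed Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified defenses against poisoning, evasion and backdoor attacks combine many randomized mechanisms. A tight certificate must cover every way of spreading an attack over these mechanisms, and there are exponentially many. We determine the cost of computing such a certificate. For arbitrary independent mechanisms and any additive attack budget, a deterministic algorithm returns a sound certificate that is tight up to an error $\eta$ in the class probabilities. Its running time is polynomial in the input size times $\exp(\tilde O(\eta^{-1/2}))$. Under the Exponential Time Hypothesis the exponent is optimal up to logarithmic factors, already for one discrete noise channel and an $\ell_0$ adversary. In particular, tight composition has no fully polynomial approximation scheme unless P = NP. Gaussian noise at inference time makes the problem easier: against a trigger of $s$ standard deviations, the optimal exponent is $\tilde\Theta(1+1/(s+\sqrt\eta))$. We also prove, unconditionally, that a reusable description of a mechanism that supports tight composition needs $2^{\Theta(\eta^{-1/2})}$ bits.

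## 1 Introduction

Randomized smoothing certifies a prediction by bounding how well the output of a randomized mechanism can reveal an attack [1, 2]. A backdoor adversary changes both the training data and the test input, so a defense needs several mechanisms and one certificate for all of them.

Saxena et al. [3] ask how arbitrary mechanisms can be composed tractably without losing tightness. Their method splits the threat model into cases, composes one privacy profile per case, and checks every case. They show that merging cases weakens the certificate. For one run of DP-SGD and $R$ insertions or deletions, there are only $R+1$ cases.

The count grows quickly when a budget is shared. With $k$ separately trained data sources there are $\binom{R+2k-1}{R}$ ways to spend $R$ edits. With coordinate-wise noise, each coordinate is a mechanism and each perturbation vector is a case. Known tight certificates avoid this growth by exploiting a symmetry or a single worst perturbation. General mechanisms have neither, which leaves the following question.

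> *How much computation does a tight certificate for a composition of arbitrary mechanisms require?*

We answer it up to logarithmic factors in the exponent.

**Contributions.**

- We compute a list of attacks that represents all attacks, at every budget and every confidence level. Its length does not depend on the number of mechanisms (Theorem 4.1).
- We prove a matching lower bound, including the dependence on Gaussian inference noise (Theorem 4.3).
- We determine how large a modular summary of a mechanism must be (Theorem 4.4).

The algorithm rests on a dimension-free inequality. In any composition, the marginal contributions of the components to the privacy profile have a bounded sum (Lemma B.1). A small *relative* error can therefore be made in every component at once, and these errors do not accumulate.

## 2 Related Work

**Tight Certificates.** Tight certificates are known for Gaussian noise [2], for symmetric and sparse discrete noise [4, 5], and for further pairs of noise and norm [6]. Delattre et al. [7] combine a discrete and a Gaussian component. Dvijotham et al. [8] reduce certification to worst-case divergences, and Rose and Oprea [9] develop this approach for backdoor attacks. The maximization over attacks remains, and [9] treats it separately for each noise and norm. We solve that maximization for all product mechanisms and show that it is hard.

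**Privacy Accounting.** With one pair of distributions per mechanism, exact composition is #P-hard, but approximation takes time polynomial in the inverse error [10, 11, 12]. A family of pairs can be replaced by a dominating pair [13]. That replacement models an adversary who chooses each pair after seeing the earlier outputs [14], whereas the adversary in a certificate commits in advance. Dong, Durfee and Rogers [15] separate the two adversaries for exponential mechanisms, and solve the non-adaptive problem for identical bounded-range parameters. We treat the non-adaptive problem for arbitrary families and a shared budget.

**Stochastic Optimization.** Li and Deshpande [16] and Li and Yuan [17] give approximation schemes for choosing independent nonnegative variables to maximize an expected utility of their sum. The degree of their polynomial running time grows with the accuracy. Ours is fixed, and privacy losses take both signs.

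**Tools We Borrow.** Our error measure is Le Cam's deficiency [18], brought to privacy by Kaissis et al. [19]. The Fourier description of composition is classical [18] and is used for accounting in [13]. Geometric rounding of dynamic programs is standard [20]. The exponent $\eta^{-1/2}$ is the metric entropy of convex functions [21].

## 3 Background and Preliminaries

**Pairs and Profiles.** A *pair* $E=(P,Q)$ consists of the clean and the attacked output distribution of a mechanism. Its privacy profile is $\delta_E(\varepsilon)=\int(dP-e^\varepsilon dQ)_+$. Let $\mathrm{Opt}_E(p)$ be the least value of $\mathbb E_Q\phi$ over tests $\phi$ with $\mathbb E_P\phi\ge p$. This function is convex and nondecreasing, and it vanishes for $p\le0$. The primal–dual correspondence [3, 22] reads

$$
\mathrm{Opt}_E(p)=\sup_{\varepsilon\in\mathbb R}e^{-\varepsilon}\big(p-\delta_E(\varepsilon)\big),\qquad
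\delta_E(\varepsilon)=\max_{p\in[0,1]}\big(p-e^{\varepsilon}\mathrm{Opt}_E(p)\big).\tag{1}
$$

Independent composition is written $E\otimes F$. The Gaussian pair is $G_s=(\mathcal N(0,1),\mathcal N(s,1))$.

**Threat Model.** There are $k$ independent *blocks*. Block $j$ has a finite nonempty menu of *options*, each consisting of a pair and a nonnegative rational cost. An *attack* $a=(a_1,\dots,a_k)$ selects one option per block and pays the sum of the costs. Its pair is

$$E_a=G_s\otimes E_{1,a_1}\otimes\cdots\otimes E_{k,a_k}.$$

The fixed factor $G_s$ describes an $\ell_2$ trigger of $s$ standard deviations under Gaussian inference noise. Setting $s=0$ removes it. We write $\delta_a$ and $\mathrm{Opt}_a$ for the functions of $E_a$.

The input has length $n$. We assume that the profile of each option can be evaluated to error $\xi$ in time $\mathrm{poly}(n,1/\xi)$. This covers finite distributions, the standard noise laws, and the output of a numerical accountant.

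**Tight Certificates.** The worst-case class probability at budget $B$ is

$$\mathrm{Opt}^*_B(p)=\min_{\mathrm{cost}(a)\le B}\mathrm{Opt}_a(p).$$

A function $f$ is an *$\eta$-approximation* of it if $\mathrm{Opt}^*_B(p-\eta)-\eta\le f(p)\le \mathrm{Opt}^*_B(p)$ for all $p$. Such an $f$ is always sound.

Let $p_1$ bound the top class probability from below, and let $p_2$ bound all other class probabilities from above. An attack *breaks* $(p_1,p_2)$ if

$$\mathrm{Opt}_a(p_1)+\mathrm{Opt}_a(1-p_2)\le1.$$

The *tight radius* $r^*(p_1,p_2)$ is the least cost of a breaking attack, and is infinite if none exists. This is the criterion of [3, Theorem 4.1] with one case per attack.

## 4 The Cost of Tight Composition

**Basic Setup.** Fix $\eta\in(0,1/2)$ and put

$$\Lambda=1+\frac1{s+\sqrt\eta}.$$

We write $E'\succeq_\eta E$ if $\delta_E(\varepsilon)\le\delta_{E'}(\varepsilon)+\eta(1+e^\varepsilon)$ for all $\varepsilon\in\mathbb R$.

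**Theorem 4.1 (Short decompositions).** *A deterministic algorithm running in time*

$$\mathrm{poly}(n)\cdot\exp\!\big(O(\Lambda\log^{5/2}(1/\eta))\big)$$

*outputs a list of $\exp(O(\Lambda\log^{5/2}(1/\eta)))$ attacks with the following property. For every attack $a$, some listed attack $a'$ satisfies $\mathrm{cost}(a')\le\mathrm{cost}(a)$ and $E_{a'}\succeq_\eta E_a$.*

The list is computed once and serves all budgets and class probabilities.

**Corollary 4.2 (Tight certification).** *Within the same time bound, one can compute an $\eta$-approximation of $\mathrm{Opt}^*_B$ for any $B$. For any $p_1,p_2$, one can also compute a radius $\hat r$ with*

$$r^*(p_1-\eta,\,p_2+\eta)\le\hat r\le r^*(p_1,p_2).$$

*If $\hat r$ is finite, the algorithm also returns an attack of cost $\hat r$ that breaks $(p_1-\eta,p_2+\eta)$.*

**Why Errors Do Not Accumulate.** A natural algorithm adds one block at a time and keeps one attack per rounded profile. It needs accuracy $\eta/k$ in each step, which leads to $\exp(\Theta(\sqrt{k/\eta}))$ rounded profiles. We round to relative error instead. A relative error $\theta$ is no worse than erasing a block with probability $\theta$. By Lemma B.1, erasing all blocks independently with that probability costs only $O(\theta)$.

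Blocks that carry very little information compose almost linearly and are handled separately. This leaves $O(\log(1/\eta))$ rounds of merging, whatever the value of $k$. The proofs are in Appendix B.

**Optimality.** The exponential factor is necessary even when all blocks are identical. An *$\ell_0$ instance* applies one finite channel, with rational transition probabilities, independently to each of $N$ symbols. The clean input is $0^N$, and changing a symbol costs 1.

**Theorem 4.3 (Hardness).** *There are constants $c,C>0$ and a polynomial-time map from 3-CNF formulas with $M$ clauses to $\ell_0$ instances with $N=O(M\log^CM)$ and budget $N$, such that the following holds for $\eta\le c/N^2$.*

1. *For every $s\le c/N$, satisfiability can be decided in polynomial time from any $\eta$-approximation of $\mathrm{Opt}^*_N$.*
2. *For $s=0$, the map also outputs a number $p$. If the formula is satisfiable, some attack breaks $(p,1-p)$. Otherwise no attack breaks $(p-\eta,1-p+\eta)$.*

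*Consequently, computing $\eta$-approximations is impossible*

- *in time $\mathrm{poly}(n,1/\eta)$, unless P = NP;*
- *in time $\mathrm{poly}(n)\exp(\Lambda/\log^{C+1}\Lambda)$, under the Exponential Time Hypothesis (ETH);*
- *in time $\mathrm{poly}(n)\exp(o(\Lambda))$, under Gap-ETH.*

*For $s=0$, the same bounds apply to certifying a single binary prediction.*

**Limits of Modularity.** Ideally, a training mechanism is analyzed once and its analysis is reused with any inference mechanism. An *$\eta$-summary* maps each finite menu $\mathcal S$ of pairs to a bit string. From this string and any pair $F$, one must be able to recover an $\eta$-approximation of $\min_{E\in\mathcal S}\mathrm{Opt}_{E\otimes F}$. There is no limit on computation.

**Theorem 4.4 (Size of a modular summary).** *As $\eta\to0$, the optimal worst-case length of an $\eta$-summary is $2^{\Theta(\eta^{-1/2})}$ bits.*

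A single profile takes only $O(\eta^{-1/2})$ bits at this accuracy. Hence a decomposition that stays tight under later composition may need $2^{\Omega(\eta^{-1/2})}$ profiles. Theorems 4.3 and 4.4 are proved in Appendix C.

## 5 Certifying Composite Training–Test Procedures

**Example 1: Backdoors across Many Data Sources.**

*(a) Threat model and mechanism.* Each of $k$ sources is processed by its own run of DP-SGD or partition aggregation. The adversary makes $R$ edits in total and adds an $\ell_2$ trigger of norm $\rho$. The test input receives Gaussian noise of scale $\sigma$.

*(b) Options.* A source has one option per number of insertions and deletions, with the pairs used in [3, Section 5]. The trigger gives $s=\rho/\sigma$.

*(c) Guarantee.* For fixed $\rho/\sigma>0$, Corollary 4.2 matches the full decomposition up to $\eta$ in time $\mathrm{poly}(n)\exp(O(\log^{5/2}(1/\eta)))$. The certificate is sound whenever the supplied pairs dominate the mechanisms, and tight up to $\eta$ whenever they are attained.

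**Example 2: Log-Concave Product Noise and $\ell_q$ Balls.**

*(a) Threat model and mechanism.* Each of $k$ coordinates receives independent log-concave noise whose distribution function is efficiently computable. The perturbation has $\ell_q$ norm at most $r$, where $q$ is a fixed positive integer.

*(b) Options.* Use the shifts $i\eta r/k$ for integers $|i|\le\lceil k/\eta\rceil$, at cost $|i|^q$. For log-concave noise, optimal tests are thresholds, so a larger shift in the same direction lowers $\mathrm{Opt}$ [22]. Rounding all shifts away from zero increases the norm by at most $\eta r$.

*(c) Guarantee.* We soundly certify radius $r$ whenever radius $(1+\eta)r$ is certifiable from $(p_1-\eta,p_2+\eta)$. The running time is polynomial in the dimension. This includes Laplace noise against $\ell_2$ attacks, which needs separate treatment in [9].

**Example 3: Structured Discrete Noise.** Suppose that labels or tokens pass through arbitrary transition matrices, and each substitution has its own cost. Every position is then a block, and every substitute is an option. Theorems 4.1 and 4.3 both apply, so together they settle the complexity of this setting.

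## 6 Conclusion

Arbitrary independent mechanisms can be composed tightly in time polynomial in their number. The unavoidable cost lies in the accuracy, with exponent $\tilde\Theta(\eta^{-1/2})$. Gaussian inference noise against a trigger of fixed size makes this cost quasi-polynomial.

**Limitations.** Our results concern black-box certificates, independent blocks and additive budgets. The constants in the algorithm are large, and we have not implemented it. Logarithmic factors separate the upper and lower exponents. For $s>0$, the lower bound concerns the function $\mathrm{Opt}^*_B$ and not a single certification decision.

## Appendix A: A Symmetric Form of the Privacy Profile

Put $K(x)=e^{-|x|/2}$ and $\chi(x)=e^{x/2}+e^{-x/2}$. For a pair $E=(P,Q)$, let $\nu_E$ be the image of the measure $\sqrt{dP\,dQ}$ under $L=\log(dQ/dP)$. Write its total mass as $1-h_E$, so that $h_E$ is the squared Hellinger distance. Define

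$$
b_E(x)=\int\min\big(e^{x/2}dP,\ e^{-x/2}dQ\big)=e^{x/2}\big(1-\delta_E(-x)\big),\qquad w_E=K-b_E .
$$

We use five elementary facts.

**(F1) Composition.** From the definitions, $b_E=K*\nu_E$ and $\nu_{E\otimes F}=\nu_E*\nu_F$. Therefore

$$0\le w_E\le K,\qquad \int w_E=4h_E,\qquad b_E\le1-h_E,\qquad b_F-b_{E\otimes F}=w_E*\nu_F\ge0 .$$

**(F2) Convexity.** For $t\ge1$, the two functions $\sqrt t\,w_E(\pm\ln t)$ equal $\int(dQ-t\,dP)_+$ and $\int(dP-t\,dQ)_+$. Both are convex and nonincreasing.

**(F3) Comparison.** The relation $E'\succeq_\eta E$ means $b_{E'}\le b_E+\eta\chi$. It is preserved under composition with any $F$, since $\int e^{\pm L/2}d\nu_F\le1$ gives $\chi*\nu_F\le\chi$. By (1), it implies $\mathrm{Opt}_{E'}(p-\eta)-\eta\le\mathrm{Opt}_E(p)$.

**(F4) Fourier transform.** We have $\hat K(\omega)=1/(\frac14+\omega^2)$ and $\hat w_E=\hat K(1-\hat\nu_E)$. Hence

$$|1-\hat\nu_E(\omega)|\le(1+4\omega^2)h_E .$$

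Every $w_E$ is 1-Lipschitz and bounded by $K$, and $|\hat\nu_E|\le1$. Quadrature and Fourier inversion therefore evaluate $w$ for any product of options to error $\xi$ in time $\mathrm{poly}(n,1/\xi)$.

**(F5) Gaussian pair.** Let $\varphi$ be the standard normal density. The measure $\nu_{G_s}$ has density $\kappa(x)=e^{-s^2/8}\varphi(x/s)/s$. Differentiating $\hat w_{G_s}$ in $s$ gives

$$w_{G_s}(x)=\int_0^se^{-t^2/8}\varphi(x/t)\,dt\le s\,\varphi(x/s).$$

## Appendix B: The Algorithm

Throughout this appendix, $\eta$ is below a small absolute constant, $\eta\le s\le1$, and $\tau=\eta^7$. The proof of Theorem 4.1 reduces to this case. Let $\mathcal W$ be the set of finite sums $W=\sum_jw_{E_j}$ with $\sum_jh_{E_j}\le1$. It contains $w_E$ for every pair $E$.

### B.1 Auxiliary Lemmas

**Lemma B.1 (Total influence).** *Let $E=E_1\otimes\cdots\otimes E_k$, and let $E_{-j}$ omit the $j$-th factor. Then*

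$$\sum_{j=1}^k\big(b_{E_{-j}}-b_E\big)\le\tfrac32\chi .$$

**Lemma B.2 (Simultaneous replacement).** *Let $0\le\theta\le1/2$ and $\tau_i\ge0$. Suppose $w_{E_i'}*\kappa\ge(1-\theta)\,w_{E_i}*\kappa-\tau_i$ for each $i$. Then*

$$G_s\otimes\bigotimes_iE_i'\ \succeq_{3\theta+\sum_i\tau_i}\ G_s\otimes\bigotimes_iE_i .$$

**Lemma B.3 (Linearity).** *If $E=\bigotimes_jE_j$ and $h=\sum_jh_{E_j}$, then*

$$\Big\|\Big(w_E-\sum_jw_{E_j}\Big)*\kappa\Big\|_\infty\le 4h^2/s^3 .$$

**Lemma B.4 (Few measurements suffice).** *Let $\eta^2\le\theta\le1/2$. There are an absolute constant $C\ge5$, an integer*

$$m=O\big(\min\{\theta^{-1/2}\log(1/\eta),\ s^{-1}\log^{3/2}(1/\eta)\}\big),$$

*and an explicit set $\mathcal F$ of at most $\eta^{-C}$ linear functionals with values in $[0,\eta^{-C}]$ on $\mathcal W$, with the following property. For every $W\in\mathcal W$ there is $S\subseteq\mathcal F$ with $|S|\le m$ such that, for all $W'\in\mathcal W$,*

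$$\max_{F\in S}|F(W')-F(W)|\le\eta^C\quad\Longrightarrow\quad W'*\kappa\ge(1-\theta)\,W*\kappa-\tau .$$

### B.2 Proofs of Theorem 4.1 and Corollary 4.2

**Proof of Theorem 4.1.** It suffices to achieve error $O(\eta)$ and then rescale $\eta$.

*Normalization.* If $s<\eta$, replace $s$ by $\eta$. By (F1) and (F5), this changes every $b_{E_a}$ by at most $\eta$. If $s>1$, solve the problem for $s=1$ and apply (F3) with $G_s=G_1\otimes G_{\sqrt{s^2-1}}$.

Give every option a *muted* copy, which has the same cost and a pair with $P=Q$. Consider an attack with $\sum_jh_j\ge\ln(1/\eta)$. Keep its shortest prefix with this property and mute the remaining blocks. The result has $b\le\prod_j(1-h_j)\le\eta$, so it $\eta$-dominates the original attack. It therefore suffices to represent attacks with

$$\sum_jh_j\le\ln(1/\eta)+1\le1/\eta.\tag{2}$$

At the end we unmute the listed attacks. By (F1), this only lowers $b$.

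*Parameters.* Set

$$\beta=\eta^5,\qquad M=3\eta^{-6},\qquad d=\lceil\log_2M\rceil,\qquad\theta=\eta/(d+1).$$

Lemma B.4 then gives $m=O(\Lambda\log^{3/2}(1/\eta))$. Let $U=\eta^{-C}$ and $\iota=\eta^{2C}/4$.

We describe the algorithm with exact evaluations of the functionals. After halving the rounding widths, precision $\eta^{O(1)}/k$ suffices, and (F4) provides it. A *partial attack* on an interval $I\subseteq\{1,\dots,k\}$ chooses options in $I$. Its pair is the product of these options, without $G_s$.

*Step 1: intervals with little information.* For a singleton $I$, let $\mathcal L_0(I)$ contain all its options. For a longer interval, perform the following for each $S\subseteq\mathcal F$ with $|S|\le m$.

Add to $S$ the functional $W\mapsto\frac14\int W$, which measures $\sum h_j$. Assign each option the positive vector $(F(w)+\iota/k)_{F\in S}$, and assign each partial attack the sum of its vectors. Process a balanced binary tree over $I$, with at most $D=\lceil\log_2k\rceil+1$ levels. At each node:

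1. Form all concatenations of the attacks kept at its children. At a leaf, take all options.
2. Discard candidates with a coordinate above $3U$.
3. Group the remaining vectors $v$ by $(\lfloor D\ln(v_F)/\iota\rfloor)_{F\in S}$, and keep a cheapest candidate in each group.

Let $\mathcal L_0(I)$ be the union of the root lists over all $S$.

Take a partial attack on $I$ with pair $E$ and $\sum h_j\le\beta$. Put $W=\sum w_j$, and choose $S$ for $W$ by Lemma B.4. Each level of the tree changes each coordinate by a factor of at most $e^{\iota/D}$ and does not increase the cost. Since $e^\iota(U+\iota)\le3U$, no required candidate is discarded.

The root thus holds an attack of no greater cost, with pair $E'$ and sum $W'$, such that

$$|F(W')-F(W)|\le(e^\iota-1)(U+\iota)\le\eta^C\qquad(F\in S).$$

In particular $\sum h_j'\le2\beta$, so $W'\in\mathcal W$. Apply Lemma B.4 once and Lemma B.3 twice. As $\beta^2/s^3\le\tau$, we obtain

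$$w_{E'}*\kappa\ge(1-\theta)\,w_E*\kappa-21\tau.\tag{3}$$

*Step 2: merging.* For $t=1,\dots,d$ and each interval $I$, form a candidate set. It contains $\mathcal L_{t-1}(I)$, and all concatenations from $\mathcal L_{t-1}(I_1)\times\mathcal L_{t-1}(I_2)$ over splits of $I$ into two intervals.

For each $S$ with $|S|\le m$ and each value of $(\lfloor F(w_E)/\eta^C\rfloor)_{F\in S}$, keep a cheapest candidate. Here $E$ is the candidate's composed pair. The kept candidates form $\mathcal L_t(I)$. By Lemma B.4, every candidate has a representative of no greater cost that satisfies (3), even with $\tau$ in place of $21\tau$. The output is $\mathcal L_d(\{1,\dots,k\})$.

*Correctness.* Take an attack satisfying (2). Scan its blocks from left to right. Alternately cut off a maximal, possibly empty, interval with $\sum h_j\le\beta$, and then a single block. Each completed pair of cuts uses more than $\beta$ of the total in (2). There are thus at most $2/(\eta\beta)+1\le M$ segments.

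Replace every segment by its representative in $\mathcal L_0$. Then join adjacent segments in pairs and replace them by their representatives in $\mathcal L_1$, and continue in this way. After $d$ rounds one segment remains, and it belongs to the output. The cost never increases. Applying Lemma B.2 to each of the $d+1$ stages bounds the total error by

$$3\theta(d+1)+21M\tau+(M+d)\tau=O(\eta).$$

*Running time.* There are $\eta^{-O(m)}$ sets $S$, and every list in Step 2 has $\eta^{-O(m)}$ entries. In Step 1, the number of groups at a node is at most

$$\big(\eta^{-O(1)}\ln^2(ek)\big)^{m+1}\le ek\,(2m+2)!\,\eta^{-O(m)}=k\,\eta^{-O(m)}.$$

Here we used $y^j\le j!\,e^y$ with $y=\ln(ek)$. There are $O(k^3)$ intervals with splits. The total time is $\mathrm{poly}(n)\,\eta^{-O(m)}$, as claimed. ∎

**Proof of Corollary 4.2.** Run the algorithm with error $\eta_0=\eta/6$. For each listed $a'$, use (F4) to compute a function $\bar\delta$, piecewise linear in $e^\varepsilon$, with

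$$\delta_{a'}+\eta_0(1+e^\varepsilon)\le\bar\delta\le\delta_{a'}+2\eta_0(1+e^\varepsilon).$$

Put $f_{a'}(p)=\sup_\varepsilon e^{-\varepsilon}(p-\bar\delta(\varepsilon))$. By (1), for every $a$ represented by $a'$, including $a'$ itself,

$$\mathrm{Opt}_{a'}(p-2\eta_0)-2\eta_0\le f_{a'}(p)\le\mathrm{Opt}_a(p).$$

The minimum of $f_{a'}$ over listed attacks of cost at most $B$ is therefore an $\eta$-approximation.

Let $\hat r$ be the least cost of a listed $a'$ with $f_{a'}(p_1)+f_{a'}(1-p_2)\le1$. The representative of any breaking attack qualifies, so $\hat r\le r^*(p_1,p_2)$. A qualifying $a'$ satisfies

$$\mathrm{Opt}_{a'}(p_1-2\eta_0)+\mathrm{Opt}_{a'}(1-p_2-2\eta_0)\le1+4\eta_0.$$

Convexity and $\mathrm{Opt}(0)=0$ give $\mathrm{Opt}(p-4\eta_0)\le(1-4\eta_0)\mathrm{Opt}(p)$ for $p\le1$. Hence $a'$ breaks $(p_1-\eta,p_2+\eta)$. ∎

### B.3 Auxiliary Lemmas: Proofs

**Proof of Lemma B.1.** Fix $x$. Put $u=e^{x/2}$, $v=e^{-x/2}$, $\rho_j=1-h_{E_j}$ and $D_j=b_{E_{-j}}(x)-b_E(x)$.

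Suppose that exactly $r$ indices have $\rho_j<1/2$. For each of them, (F1) gives $D_j\le\prod_{i\ne j}\rho_i\le2^{-(r-1)}$. Together they contribute at most $r2^{-(r-1)}\le1\le\chi(x)/2$.

Let $J$ be the set of remaining indices, and let $A=\{u\,dP>v\,dQ\}$. Then $b_E(x)=uP(A^c)+vQ(A)$, and in general $b(x)$ is the least weighted error of any test.

For $j\in J$, define the probability measure $dN_j=\sqrt{dP_j\,dQ_j}/\rho_j$. One test for $E_{-j}$ draws the missing coordinate from $N_j$ and then applies $A$. Therefore

$$D_j\le u\,\mathbb E_P\Big[\mathbf 1_{A^c}\Big(\frac{dN_j}{dP_j}-1\Big)\Big]+v\,\mathbb E_Q\Big[\mathbf 1_A\Big(\frac{dN_j}{dQ_j}-1\Big)\Big].$$

Under $P$, the variables $dN_j/dP_j-1$ are independent and centered, with variances at most $\rho_j^{-2}-1$. The same holds for $dN_j/dQ_j-1$ under $Q$. Put $V=\sum_{j\in J}(\rho_j^{-2}-1)$. Two applications of Cauchy–Schwarz give

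$$\sum_{j\in J}D_j\le\Big(u\sqrt{P(A^c)}+v\sqrt{Q(A)}\Big)\sqrt V\le\sqrt{\chi(x)\,b_E(x)\,V}.$$

Let $y=\sum_{j\in J}\ln(1/\rho_j)$. On $[1/2,1]$ we have $\rho^{-2}-1\le5\ln(1/\rho)$, so $V\le5y$. Also $b_E(x)\le e^{-y}$ by (F1). Thus $b_E(x)V\le5/e<2\le\chi(x)$, and $J$ contributes at most $\chi(x)$. ∎

**Proof of Lemma B.2.** Let $E^{(t)}$ replace the output of $E$ by an erasure symbol with probability $t$. Then $w_{E^{(t)}}=(1-t)w_E$. For any pair $F$, (F1) gives

$$b_{E_i'\otimes G_s\otimes F}-b_{E_i^{(\theta)}\otimes G_s\otimes F}=\big((1-\theta)w_{E_i}-w_{E_i'}\big)*\kappa*\nu_F\le\tau_i .$$

Replacing each $E_i^{(\theta)}$ by $E_i'$, one at a time, thus raises $b$ by at most $\sum_i\tau_i$.

Now let $H_t=G_s\otimes\bigotimes_iE_i^{(t)}$. By the product rule and Lemma B.1, for $t\le1/2$,

$$\frac{d}{dt}b_{H_t}=\frac1{1-t}\sum_i\big(b_{(H_t)_{-i}}-b_{H_t}\big)\le3\chi .$$

Integrating over $[0,\theta]$ completes the proof. ∎

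**Proof of Lemma B.3.** For complex numbers with $|z_j|\le1$, telescoping twice gives

$$\Big|1-\prod_jz_j-\sum_j(1-z_j)\Big|\le\frac12\Big(\sum_j|1-z_j|\Big)^2.$$

By (F4), the Fourier transform of $w_E-\sum_jw_{E_j}$ is then at most $2(1+4\omega^2)h^2$ in absolute value. Multiply by $|\hat\kappa(\omega)|\le e^{-s^2\omega^2/2}$ and invert. The result is at most $\sqrt{2/\pi}\,(s^{-1}+4s^{-3})h^2\le4h^2/s^3$. ∎

**Proof of Lemma B.4.** By (F2), each $W\in\mathcal W$ decreases away from 0, and $g_\pm(t)=\sqrt t\,W(\pm\ln t)$ is convex and nonincreasing. Since $\int W\le4$, we have $W(x)\le4/|x|$. Monotonicity of $g_\pm$ then gives

$$W(x)\le7e^{-|x|/2}\qquad(|x|\ge1).\tag{4}$$

We give one construction for each term of the minimum. In both, all additive errors are $O(\eta^8)$ once $C$ is large enough, so their sum is at most $\tau$.

*First construction.* Put $t_0=1+\eta^{10}$ and $T=\eta^{-16}$. Split the line into a center $|x|<\ln t_0$, a middle, and a tail $|x|>\ln T$.

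By (4), the tail contributes $O(\eta^8)$ to $W*\kappa$.

Include the integral over the center in $S$. Since $\|\kappa\|_\infty\le\eta^{-1}$ and $\|\kappa'\|_\infty\le\eta^{-2}$, the contributions of the center to $W*\kappa$ and $W'*\kappa$ differ by $O(\eta^8)$.

In the middle, it suffices to show $g'\ge(1-\theta)g-O(\eta^8)$ on $[t_0,T]$. Here $g$ is either of $g_\pm$, and $g'$ is the corresponding function of $W'$. Both are $O(\eta^{-10})$ at $(1+t_0)/2$. By convexity, both are $O(\eta^{-20})$-Lipschitz on $[t_0,\infty)$. So it is enough to prove the inequality on an arithmetic grid of spacing $\eta^{28}$. Let $\mathcal F$ contain the evaluations on this grid, extended by one point.

Let $y_0\ge y_1\ge\dots\ge y_N$ be the grid values of $g$. The differences $d_i=y_i-y_{i+1}$ are nonnegative and nonincreasing. Put $\xi=\eta^8$. Partition $\{0,\dots,N-1\}$ into consecutive groups in which both $y_i+\xi$ and $d_i+\xi/N$ vary by a factor of at most $1+\sqrt\theta$. Both sequences are monotone and lie between fixed powers of $\eta$, so $O(\theta^{-1/2}\log(1/\eta))$ groups suffice.

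For a group starting at $i$, put the evaluations at $i$ and $i+1$ into $S$. For $j$ in this group,

$$y_j-\big(y_i-(j-i)d_i\big)=\sum_{l=i}^{j-1}(d_i-d_l)\le\sqrt\theta\,(y_i-y_j+\xi)\le\theta y_j+2\xi .$$

The grid values $y'$ of $g'$ are convex, so they lie above the line through $(i,y_i')$ and $(i+1,y_{i+1}')$. Hence

$$y_j'\ge y_i-(j-i)d_i-(2N+1)\eta^C\ge(1-\theta)y_j-O(\eta^8).$$

*Second construction.* Let $\kappa_1$ be the density of $\mathcal N(0,s^2/2)$, and put $\Delta=s/\sqrt{\ln(1/\theta)}$. As a function of $y$, the product $\kappa_1(y-z)\kappa_1(x-y)$ equals $e^{s^2/8}\kappa(x-z)$ times a normal density of variance $s^2/4$.

By Poisson summation, the Riemann sum of that density over $\Delta\mathbb Z$ differs from 1 by at most $2\sum_{l\ge1}\theta^{\pi^2l^2/2}\le\theta/2$. Integrating against $W(z)$ shows that

$$e^{-s^2/8}\sum_{y\in\Delta\mathbb Z}\Delta\,\kappa_1(x-y)\,(W*\kappa_1)(y)\ \in\ \big[1-\tfrac\theta2,\,1+\tfrac\theta2\big]\cdot(W*\kappa)(x).\tag{5}$$

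The weights $\Delta\kappa_1(x-y)$ sum to at most 2. By (4) and $\int W\le4$, we have $(W*\kappa_1)(y)=O(e^{-|y|/2}/\eta)$. The terms with $|y|>18\ln(1/\eta)$ therefore contribute $O(\eta^8)$.

Let $S=\mathcal F$ consist of the functionals $(W*\kappa_1)(y)$ at the remaining $O(s^{-1}\log^{3/2}(1/\eta))$ lattice points. Apply (5) to $W'$ and to $W$. Since $(1-\theta/2)/(1+\theta/2)\ge1-\theta$, the claim follows. ∎

## Appendix C: Lower Bounds

### C.1 Auxiliary Constructions

Write $[y]$ for the unit mass at $y$. Let $\nu$ be a finitely supported positive measure with $\int e^{\pm L/2}d\nu\le1$. Then $\nu=\nu_E$ for a pair $E$: take $dP=e^{-L/2}d\nu$ and $dQ=e^{L/2}d\nu$, and complete each distribution with a symbol of its own.

For signed measures, put $\langle\gamma,\gamma'\rangle=\iint K(y-y')\,d\gamma(y)\,d\gamma'(y')$ and $\|\gamma\|_K^2=\langle\gamma,\gamma\rangle$.

**Lemma C.1.** *Let $\lambda>0$ and $r=e^{-\lambda/2}$. For $y\in\lambda\mathbb Z$, define*

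$$D_y=(1+r^2)[y]-r[y-\lambda]-r[y+\lambda].$$

1. *We have $\int e^{\pm x/2}\,dD_y(x)=0$.*
2. *On $\lambda\mathbb Z$, the function $K*D_y$ equals $1-r^2$ at $y$ and vanishes elsewhere. Hence $\|D_y\|_K^2=1-r^4$, and such measures with disjoint supports are orthogonal.*
3. *For real coefficients $c_i$, we have $\big\|\sum_ic_i[i\lambda]\big\|_K^2\ge\frac{1-r}{1+r}\sum_ic_i^2$.*

**Proof.** The first claim is the identity $1+r^2=r(r+r^{-1})$. For the second, if $|x-y|\ge\lambda$, then $K(x-\cdot)$ is a single exponential on the support of $D_y$, and the first claim applies. At $y$ the value is $1+r^2-2r^2$. For the third, the Toeplitz matrix $(r^{|i-j|})$ has symbol $(1-r^2)/(1-2r\cos\omega+r^2)$, which is at least $(1-r)/(1+r)$. ∎

### C.2 Proof of Theorem 4.3

We use the quasi-linear PCP theorem [23], followed by the linear-size reductions of [24]. Together they give constants $\Delta,\zeta>0$ and a polynomial-time map with the following property. A formula with $M$ clauses becomes an integer $C_*$ and a graph with $N=O(M\log^CM)$ vertices and degrees in $[1,\Delta]$. Parallel edges are allowed. The maximum cut is at least $C_*$ if the formula is satisfiable, and at most $C_*/(1+\zeta)^2$ otherwise.

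We may assume that $N$ is large and $N/4\le C_*\le\Delta N/2$, since the other cases are trivial. Constants below may depend on $\Delta$ and $\zeta$. We choose small positive rational constants $\xi$, $c_1$, $c_0$ and $c$, in this order.

**Encoding the Graph.** Assign one site to each vertex and three consecutive sites to each edge, for a total of $N_0=\Theta(N)$ sites. Put $r=1-1/(2N_0)$ and $\lambda=-2\ln r$. Place the sites at $\lambda,2\lambda,\dots,Y$, where $Y=N_0\lambda\in[1,2]$.

Let $T_u$ consist of the site of vertex $u$ and the sites of its edges. Let $y_e$ be the middle site of edge $e$. Give the two endpoints of each edge opposite signs $o(u,e)$. Define

$$\sigma_u=\frac1{|T_u|}\sum_{y\in T_u}\frac{[y]+[-y]}{\chi(y)},\qquad\alpha_u=\sum_{e\ni u}o(u,e)\,(D_{y_e}-D_{-y_e}).$$

The options are the $2N$ symbols $i=(u,\pm)$, and we put $\gamma_i=\sigma_u\pm\xi\alpha_u$. For small $\xi$ these measures are positive. By Lemma C.1, $\int e^{-y/2}d\gamma_i=1$ for every $i$.

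Let $\gamma_i^+$ be $\gamma_i$ translated by $4Y$, so that its support lies in $[3Y,5Y]$. For numbers $t_i\in[-1,1]$ fixed below, set

$$\pi_i=0.9\,e^{-4Y}[8Y]+c_0\gamma_i^++c_1\big((1+t_i)e^{3Y}[6Y]+(1-t_i)e^{5Y}[10Y]\big),$$

$$\nu_i=\Big(1-\frac1N\Big)[0]+\frac1N\pi_i .$$

For small $c_0$ and $c_1$ we have $\int e^{\pm L/2}d\pi_i\le1$, so $\nu_i$ defines a pair. The moment $\int e^{-L/2}d\nu_i$ is the same for all $i$.

These pairs come from one channel. Represent each clean distribution as a partition of $[0,1]$ under Lebesgue measure. Its attacked distribution is then a step density together with one extra symbol. The common refinement of the partitions gives a finite output alphabet of size $O(N)$ and a common clean row, which we assign to the input symbol 0.

By (F1), changing more symbols only lowers $b$. It therefore suffices to consider attacks $a$ that change all $N$ symbols.

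**The Profile Is a Quadratic Form.** First let $s=0$, and put $x_*=8Y$. Write $K(y)=e^{-y/2}+R(y)$, where $R(y)=0$ for $y\ge0$. Then

$$b_{E_a}(x_*)=\int e^{-(L-x_*)/2}\,d\nu_{E_a}+\int R(L-x_*)\,d\nu_{E_a}.$$

The first integral does not depend on $a$. To evaluate the second, expand the convolution $\nu_{E_a}$, and call each factor $\pi_{a_j}/N$ a *jump*. Only three kinds of terms have mass below $x_*$: no jump, one jump, and two jumps that both come from the measures $\gamma^+$. Every other combination is supported on $[9Y,\infty)$.

Let $\bar\gamma=\frac1N\sum_j\gamma_{a_j}$. Use $\iint R(y+y')\,d\gamma_i\,d\gamma_{i'}=\iint K(y+y')\,d\gamma_i\,d\gamma_{i'}-1$, and add and subtract the diagonal terms. This gives

$$b_{E_a}(x_*)=\text{const}+\frac1N\sum_j\big(\ell_{a_j}+c_1't_{a_j}\big)+c_2\iint K(y+y')\,d\bar\gamma\,d\bar\gamma,$$

where $|\ell_i|=O(c_0)$ and

$$c_1'=c_1\Big(1-\frac1N\Big)^{N-1}e^{3Y}R(-2Y),\qquad c_2=\frac{c_0^2}2\Big(1-\frac1N\Big)^{N-2}.$$

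In particular, $|c_1'|=\Theta(c_1)$.

Let $1/N+d_u$ be the fraction of blocks that choose vertex $u$. Let $z_u$ be the fraction that choose $(u,+)$ minus the fraction that choose $(u,-)$. Then $\bar\gamma=\bar\sigma+\xi\bar\alpha$, where

$$\bar\sigma=\sigma_*+\sum_ud_u\sigma_u,\qquad\sigma_*=\frac1N\sum_u\sigma_u,\qquad\bar\alpha=\sum_uz_u\alpha_u .$$

The measure $\bar\sigma$ is even and $\bar\alpha$ is odd. The double integral therefore equals $\|\bar\sigma\|_K^2-\xi^2\|\bar\alpha\|_K^2$. Moreover,

$$\|\bar\sigma\|_K^2=\|\bar\sigma-\sigma_*\|_K^2+2\langle\bar\sigma,\sigma_*\rangle-\|\sigma_*\|_K^2,$$

and the middle term is an average over the blocks of a bounded function of the chosen option.

Choose each $t_i$ to cancel all these linear terms. If $c_0$ is small compared with $c_1$, then $|t_i|\le1$. All exponentials involved are integer powers of $r$, so the channel is rational and computable in polynomial time. By Lemma C.1,

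$$b_{E_a}(x_*)=b_0+c_2\Big\|\sum_ud_u\sigma_u\Big\|_K^2-A\,\mathcal E(z),\qquad\mathcal E(z)=\sum_{\text{edges }uv}(z_u-z_v)^2.\tag{6}$$

Here $b_0$ is an explicit constant and $A=2c_2\xi^2(1-r^4)=\Theta(c_2\xi^2/N)$. Each vertex has a site of its own, so Lemma C.1 also gives

$$\Big\|\sum_ud_u\sigma_u\Big\|_K^2\ge c_3\|d\|_2^2/N,\tag{7}$$

with $c_3>0$ depending only on $\Delta$.

**Adding the Gaussian Factor.** Let $s\le c/N$, and let $\nu$ denote $\nu_{E_a}$ without the Gaussian factor. By (F1), that factor subtracts $(w_{G_s}*\nu)(x_*)$ from (6).

At distance less than $Y$ from $x_*$, the measure $\nu$ has two parts. One is the single jump of size $8Y$, whose mass does not depend on $a$. The other comes from two $\gamma^+$ jumps. By Cauchy–Schwarz, each of its atoms has mass $O(1/N+\|d\|_2^2)$.

By (F5), $\sum_{y\in\lambda\mathbb Z}w_{G_s}(y)=O(s)$, and the mass at distance at least $Y$ contributes at most $s\varphi(1/s)=O(s/N)$. Thus (6) remains valid, with a different computable constant $b_0$, up to an error

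$$O\big(s/N+s\|d\|_2^2\big).\tag{8}$$

**Completeness.** Given a cut of size at least $C_*$, use each vertex once, with the sign of its side. Then $d=0$ and $z_u=\pm1/N$. Hence

$$\min_ab_{E_a}(x_*)\le b_0-\frac{4AC_*}{N^2}+O(s/N).$$

**Soundness.** Suppose that every cut has size at most $C_*/(1+\zeta)^2$. Since $|z_u|\le1/N+d_u$, we can write $z=z'+z''$ with $|z_u'|\le1/N$ and $|z_u''|\le|d_u|$. The convex function $\mathcal E$ attains its maximum over a cube at a corner. Therefore

$$\mathcal E(z)\le(1+\zeta)\mathcal E(z')+(1+\zeta^{-1})\mathcal E(z'')\le\frac{4C_*}{(1+\zeta)N^2}+2\Delta(1+\zeta^{-1})\|d\|_2^2 .$$

For small $\xi$ and $c$, the penalty (7) absorbs the terms in $\|d\|_2^2$ from this bound and from (8). So

$$\min_ab_{E_a}(x_*)\ge b_0-\frac{4AC_*}{(1+\zeta)N^2}-O(s/N).$$

Since $AC_*=\Theta(1)$, the two cases differ by $\Omega(N^{-2})$ when $c$ is small.

**Proof of Part 1.** By (1),

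$$e^{x_*/2}\min_ab_{E_a}(x_*)=\min_{p\in[0,1]}\big(\mathrm{Opt}^*_N(p)+e^{x_*}(1-p)\big).$$

The function $\mathrm{Opt}^*_N$ is nondecreasing, and $x_*\le16$. Evaluating an $\eta$-approximation on a grid of spacing $c/N^2$ thus determines the right side up to $O(c/N^2)$. This separates the two cases.

**Proof of Part 2.** Let $s=0$. Under the attacked distribution, each block has loss 0 with probability $1-1/N$. It has loss exactly $x_*$ with probability $0.9/N$, and its loss is never negative. For every attack, therefore,

$$Q(L<x_*)\le e^{-0.9}<\tfrac12,\qquad Q(L\le x_*)\ge\Big(1-\frac1N\Big)^N+0.9\Big(1-\frac1N\Big)^{N-1}>\tfrac12 .$$

The Neyman–Pearson test with $\mathbb E_Q\phi=1/2$ thus has threshold $x_*$. It follows that $a$ breaks $(p,1-p)$ exactly when

$$p\le1-e^{-x_*/2}\,b_{E_a}(x_*)+\tfrac12e^{-x_*}.$$

Let $p$ be the right side evaluated at $b=b_0-4AC_*/N^2$. Completeness and soundness give Part 2.

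**Consequences.** The hard instances have length $\mathrm{poly}(N)$. Any choice of $\eta\le c/N^2$ and $s\le c/N$ with $s+\sqrt\eta=\Theta(1/N)$ has $\Lambda=\Theta(N)$.

Taking $\eta=c/N^2$ gives the first consequence. Under ETH, sparsification [25] excludes time $2^{o(M)}$ for 3-SAT, which gives the second. Gap-ETH [26] excludes time $2^{o(M)}$ for 3-SAT with a constant gap. In that case the PCP step is unnecessary and $N=O(M)$, which gives the third. ∎

### C.3 Proof of Theorem 4.4

**Upper Bound.** The function $t\mapsto\int\min(t\,dP,(1-t)\,dQ)$ is concave and 1-Lipschitz on $[0,1]$. At $t=e^{x/2}/\chi(x)$ it equals $b_E(x)/\chi(x)$.

Uniformly bounded concave 1-Lipschitz functions on $[0,1]$ have uniform $\eta$-nets of size $2^{O(\eta^{-1/2})}$ [21]. Hence there is a fixed set of that many pairs such that every pair $E$ has a member $E'$ with $E'\succeq_{\eta/2}E$ and $E\succeq_{\eta/2}E'$.

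The summary stores one bit per member, recording whether it represents some $E\in\mathcal S$. By (F3), the minimum of $\mathrm{Opt}_{E'\otimes F}(p-\eta/2)-\eta/2$ over the recorded members is an $\eta$-approximation.

**Lower Bound.** Let $N$ be even and $\lambda=1/(3N)$. Put $U=\sum_{i=1}^{3N}[i\lambda]$. For $z\in\{\pm1\}^N$ with $\sum_iz_i=0$, define

$$\nu_z=\frac1{12N}\Big(2U+\sum_{i=1}^Nz_iD_{(3i-1)\lambda}\Big).$$

This measure is positive, and $\int e^{\pm L/2}d\nu_z\le\sqrt e/2<1$. Let $E_z$ be its pair, and let $F_z$ be the pair of its reflection. By Lemma C.1, the terms linear in $z$ or $z'$ cancel, and

$$b_{E_z\otimes F_{z'}}(0)=\langle\nu_z,\nu_{z'}\rangle=\text{const}+\frac{1-r^4}{144N^2}\,z\cdot z' .$$

A greedy packing gives a set $\mathcal C$ of $2^{\Omega(N)}$ such vectors with pairwise inner products at most $N/2$. Take a nonempty $\mathcal Z\subseteq\mathcal C$ and any $z_0\in\mathcal C$. Then $\max_{z\in\mathcal Z}z\cdot z_0$ equals $N$ if $z_0\in\mathcal Z$, and is at most $N/2$ otherwise.

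Since $1-r^4=\Theta(1/N)$, the value $\min_{z\in\mathcal Z}b_{E_z\otimes F_{-z_0}}(0)$ reveals whether $z_0\in\mathcal Z$, with a gap of $\Omega(N^{-2})$. By (1), an $\eta$-approximation determines this value up to $2\eta$.

Choose $N$ to be a small constant multiple of $\eta^{-1/2}$. The $2^{|\mathcal C|}-1$ menus $\{E_z:z\in\mathcal Z\}$ then need distinct summaries. One of them has $2^{\Omega(\eta^{-1/2})}$ bits. ∎
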